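\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Equilibrium Pricing with Storage under Arbitrary Unknown Costs:\\ A Sharp Threshold and Doubly Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for learning market-clearing prices under arbitrarily varying demand require strongly convex supplier costs. This excludes the constant marginal costs, fixed costs and minimum output levels found in electricity markets. We show that storage removes the need for any convexity or smoothness assumption, and we determine how much storage this takes. In each of $T$ periods, an operator observes an arbitrary demand, posts one price, and buys whatever is produced by suppliers whose costs are fixed and unknown. The operator has a store of size $B$. Let $X$ be the output of one period at the price cap. The minimax regret, measured simultaneously in unmet demand, production cost and payment, is $\Theta(T)$ for every $B<X$, is $O(\log T)$ for $B=X$, and is $\Theta(\log\log T)$ for every $B>X$. The last rate is already unavoidable when the demand is constant and a single marginal cost is unknown. Our algorithm is deterministic and does not know the horizon, and its guarantee does not depend on the number of suppliers. For strongly convex costs, the same algorithm has regret $O(1)$.
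\end{abstract}

\section{Introduction}

A market-clearing price lets an operator procure what consumers need at least cost while leaving each supplier free to choose its own output. Computing this price requires the suppliers' cost functions, which are private. Jalota, Sun and Azizan~\cite{jsa} asked whether an operator can do nearly as well by posting prices and watching how much is produced. They measured an operator by the demand it leaves unmet, the excess cost of production, and the excess payment to suppliers. For fixed, strongly convex costs and an arbitrary sequence of $T$ demands, they bounded all three by $O(\sqrt T)$.

Strong convexity makes supply a Lipschitz function of the price, and many generators do not behave this way. A unit with a constant marginal cost goes from zero to full output as the price crosses one value. Fixed costs and minimum output levels create similar jumps and also make costs non-convex~\cite{azizan,liberopoulos}. When the demand falls inside a jump, no posted price clears the market, even if the costs are known. Learning is harder as well, because an arbitrarily small pricing error can lose a large part of the supply.

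Non-convex costs and storage are both proposed as directions for further work in~\cite[Sections 8.2 and 8.3]{jsa}, where storage is thought unlikely to remove the impossibility results of that paper. In this work, we study the two together. A store allows the operator to alternate between the two sides of a jump. It is less clear that a bounded store suffices. There may be arbitrarily many jumps at unknown prices, and an unfavorable demand sequence may force the operator to fill the store when the commodity is expensive and empty it when the commodity is cheap.

\subsection{Contributions}

We add a store of size $B$ to the fixed-cost, time-varying-demand model of~\cite{jsa} and drop its convexity and smoothness assumptions (Section~\ref{sec:model}). The operator still posts a single price and makes no side payments. We measure quantities in units of the \emph{market capacity}, the output of one period at the price cap. Our main result is that the minimax value $R_T(B)$ of the largest of the three regret metrics satisfies, for fixed $B$,
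\begin{equation}\label{eq:main}
R_T(B)=\begin{cases}
\Theta(T) & \text{if } B<1,\\
O(\log T) & \text{if } B=1,\\
\Theta(\log\log T) & \text{if } B>1.
\end{cases}
\end{equation}
Thus sub-linear regret is attainable for all cost functions exactly when the store holds one period of capacity. Any fixed margin above that size gives the same rate as an unlimited store.

We first prove the linear lower bound for $B<1$, which holds even when the costs are convex and known (Section~\ref{sec:below}). We then give an algorithm with $O(\log T)$ regret for $B=1$, which reserves a separate part of the store for each part of the supply curve (Section~\ref{sec:equal}).

Most of the work concerns $B>1$ (Section~\ref{sec:above}). Varying demand forces the operator to learn the whole supply curve at about $\log T$ scales, and it can make errors of constant total size at each scale. Our algorithm cancels these errors afterwards. All three benchmarks are unchanged when the demands are permuted, so the algorithm repeatedly reassigns demands to past periods, and it often sets the current price for a demand that arrived long ago. A covering argument shows that the errors awaiting cancellation always fit in the store. The result is $O(\log\log T)$ regret for arbitrary costs, which we show is optimal. For strongly convex costs the regret is $O(1)$, compared with the $O(\sqrt T)$ obtained without storage in~\cite{jsa}. Section~\ref{sec:discussion} describes the limits of the model and the questions left open.

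\section{Literature Review}

The closest work is that of Jalota, Sun and Azizan~\cite{jsa}, from which we take the feedback model, the three metrics, and the idea of bounding several metrics by one quantity. Learning prices from best responses has also been studied in Stackelberg games~\cite{roth}, and dual descent methods handle resource constraints that bind only in aggregate~\cite{balseiro}. Our setting differs from the latter in that the imbalance must fit in a bounded store at all times, and payments are compared with those at a different equilibrium price in each period.

Pricing under non-convex costs has mostly been studied with known costs. Starr~\cite{starr} showed that non-convexities have a small relative effect in large markets. Electricity markets combine prices with side payments, as in convex hull pricing~\cite{hogan,gribik} and the schemes in~\cite{liberopoulos,azizan,guo}. We use the convex hull price as our benchmark, but our operator neither knows the costs nor makes side payments.

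The rate $\log\log T$ originates with Kleinberg and Leighton~\cite{kl}, who proved that it is optimal for selling repeatedly to a buyer with one unknown value. We use their conservative search as a component, and our $\Omega(\log\log T)$ bound is a reduction from theirs. The rate extends to linear contextual values~\cite{liu} and to two-sided markets of unit traders with segmented prices~\cite{feng}, at the price of factors that grow with the dimension or the number of traders. For an unknown Lipschitz value function the pricing loss is polynomial in $T$~\cite{mao}. We obtain $\log\log T$ for an arbitrary monotone supply curve. Our potential argument for interpolation errors is in the spirit of Kimber and Long~\cite{kimber}. In their prediction problem the sum of absolute errors is necessarily unbounded~\cite{long}, whereas a store allows errors to be undone.

Finally, online storage control has been studied through Lyapunov methods~\cite{urgaonkar}, competitive analysis~\cite{yang} and regret~\cite{stars}, with prices that the decision maker observes before it trades. The division of a store into virtual parts appears in~\cite{yang}, and our rule for choosing a side of a jump is a form of sum-up rounding~\cite{sager}. To our knowledge, the storage threshold in~\eqref{eq:main} and the use of demand reassignment to cancel learning errors are new.

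\section{Model}\label{sec:model}

This section describes the market (Section~\ref{sec:market}) and then the store and the performance metrics (Section~\ref{sec:metrics}).

\subsection{Market Model and Benchmark Prices}\label{sec:market}

There are $n$ suppliers. Supplier $i$ has a cost function $c_i:[0,\infty)\to[0,\infty]$ with $c_i(0)=0$ and $c_i(y)>0$ for $y>0$, where infinite values mark infeasible outputs. At a price $p\in[0,1]$, it produces
\[
x_i(p)\in\arg\max_{y\ge 0}\ \{py-c_i(y)\}.
\]
We assume only that the maximum is attained and that ties are broken by a fixed rule, which may be arbitrary and unknown. Adding the optimality inequalities at two prices gives $(p-p')(x_i(p)-x_i(p'))\ge0$. Hence the \emph{supply curve} $x(p)=\sum_i x_i(p)$ is non-decreasing, and $x(0)=0$.

The market capacity is $X=x(1)$, and demands lie in $(0,X]$. We assume that the operator knows $X$, which it can otherwise learn by posting the price $1$ once. We choose units so that $X=1$. In the original units, the store size and all regret bounds are multiplied by $X$.

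Let $\Pi(p)=px(p)-\sum_i c_i(x_i(p))$ be the suppliers' total profit. The benchmark price and cost for a demand $d$ are
\[
p^*(d)=\inf\{p\in[0,1]:x(p)\ge d\},\qquad \bar c(d)=\max_{p\in[0,1]}\{pd-\Pi(p)\}.
\]
Under the assumptions of~\cite{jsa}, these are the lowest equilibrium price and the minimum cost of producing $d$. In general, $p^*(d)$ is the lowest convex hull price, and no lower price elicits an output of $d$ or more. By weak duality, $\bar c(d)$ is at most the cost of any allocation that produces $d$. We will often use the following consequence of monotonicity:
\begin{equation}\label{eq:under}
x(p)<d\quad\Longrightarrow\quad p\le p^*(d).
\end{equation}

\subsection{Performance Metrics with Storage}\label{sec:metrics}

In period $t$, the operator observes $d_t\in(0,1]$, posts $p_t$, and observes and buys the total output $x(p_t)$. A surplus enters the store, and whatever does not fit is discarded. A deficit is taken from the store as far as possible. Starting from $q_0=0$, the stored amount $q_t$ and the shortage $u_t$ are
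\[
q_t=\min\{B,(q_{t-1}+x(p_t)-d_t)_+\},\qquad u_t=(d_t-x(p_t)-q_{t-1})_+ .
\]
The \emph{unmet demand}, \emph{cost regret} and \emph{payment regret} are
\[
U_T=\sum_{t=1}^T u_t,\qquad
C_T=\sum_{t=1}^T\Big(\sum_{i=1}^n c_i(x_i(p_t))-\bar c(d_t)\Big),\qquad
P_T=\sum_{t=1}^T\big(p_tx(p_t)-p^*(d_t)d_t\big).
\]
For $B=0$ and strongly convex costs, these are the metrics of~\cite{jsa}. Discarded output is paid for, and later production never makes up for a shortage. We define $R_T(B)$ as the infimum over randomized policies of the supremum, over markets and demand sequences, of $\max\{\EE U_T,\EE C_T,\EE P_T\}$.

Two tools are used throughout. The first bounds cost and payment together and lets us decide in hindsight which demand each period served. Define
\[
\rho(p,z)=p\,(x(p)-z)+(p-p^*(z))_+ .
\]

\begin{proposition}[Regret under Reassignment]\label{prop:rho}
If $z_1,\dots,z_T$ is any rearrangement of $d_1,\dots,d_T$, then $\max\{C_T,P_T\}\le\sum_{t=1}^T\rho(p_t,z_t)$.
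\end{proposition}

\begin{proof}
Replacing $(d_t)$ by $(z_t)$ changes neither metric. The production cost at price $p$ is $px(p)-\Pi(p)$, and $\bar c(z)\ge pz-\Pi(p)$, so their difference is at most $p(x(p)-z)$. For payments, $px(p)-p^*(z)z=p(x(p)-z)+(p-p^*(z))z\le\rho(p,z)$, since $0<z\le1$.
\end{proof}

The second tool bounds the unmet demand when the cumulative imbalance stays in a moving window that fits in the store.

\begin{lemma}[Moving Window]\label{lem:window}
Consider a block of consecutive periods, renumbered $1,\dots,N$, that starts with any amount in the store. Let $S_t=\sum_{j\le t}(x(p_j)-d_j)$. Suppose that $B'\le B$ and that the numbers $G_0=0,G_1,\dots,G_N$ satisfy $G_t-B'\le S_t\le G_t$ for all $t$. Then the unmet demand in the block is at most $B'+\sum_{t=1}^N(G_{t-1}-G_t)_+$.
\end{lemma}

The proofs of this lemma and of the other technical lemmas are in Appendix~\ref{app:proofs}.

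\section{Storage Below Market Capacity}\label{sec:below}

We begin by showing that a store smaller than the market capacity does not suffice. Part~(b) below shows that, for deterministic policies, this remains true when each supplier is a small part of the market.

\begin{theorem}\label{thm:below}
Let $B<1$. Consider $n$ suppliers, where supplier $k$ has capacity $1/n$ and constant marginal cost $v_k=k/(n+1)$, and produces at capacity when indifferent. The following hold even if the operator knows these costs.
\begin{enumerate}
\item[(a)] If $n=1$ and the demands are independent and uniform on $(0,1]$, then every randomized policy has $\EE[U_T+C_T]\ge(1-B)^2T/8$.
\item[(b)] For every $n$ and every deterministic policy, some demand sequence gives $U_T+C_T\ge\frac{(1-B)T}{2n(n+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The supply is always a multiple of $1/n$, and $\bar c$ is convex with slope $v_k$ on $[(k-1)/n,k/n]$. Let $I_k=[(n-k)B/n,(n-k+1)B/n]$. Let $\Psi$ be the concave function on $\mathbb R$ with $\Psi(0)=0$ whose slope is $1$ on $(-\infty,0]$, $v_k$ on $I_k$, and $0$ on $[B,\infty)$.

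Write $q'=q_{t-1}+x(p_t)-d_t$, so that $\Psi(q')=\Psi(q_t)-u_t$. Suppose that $q_{t-1}\in I_k$ and $d_t\in[(k-1)/n,k/n]$. Outside $I_k$, the slope of $\Psi$ differs from $v_k$ by at least $1/(n+1)$. Therefore
\[
\Psi(q')-\Psi(q_{t-1})\le v_k(x(p_t)-d_t)-\frac{\dist(q',I_k)}{n+1}.
\]
The cost regret $r_t$ of period $t$ is at least $\bar c(x(p_t))-\bar c(d_t)\ge v_k(x(p_t)-d_t)$. Hence
\begin{equation}\label{eq:pump}
u_t+r_t\ \ge\ \Psi(q_t)-\Psi(q_{t-1})+\frac{\dist(q',I_k)}{n+1}.
\end{equation}
On summing over $t$, the terms in $\Psi$ contribute $\Psi(q_T)\ge0$.

In~(a), inequality~\eqref{eq:pump} applies in every period with $I_1=[0,B]$. Since $x(p_t)$ is an integer, $q'$ is uniform modulo one. Thus $\EE\dist(q',[0,B])\ge\EE\dist(q',[0,B]+\mathbb Z)=(1-B)^2/4$.

In~(b), choose $k$ with $q_{t-1}\in I_k$, let $m_k$ be the midpoint of $I_k$, and set $d_t=(k-\frac12)/n+q_{t-1}-m_k$. This demand lies in $((k-1)/n,k/n)$. Whatever price is posted, $|q'-m_k|=|x(p_t)-(k-\frac12)/n|\ge1/(2n)$, so $\dist(q',I_k)\ge(1-B)/(2n)$.
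\end{proof}

Each metric is at most $T$, so part~(a) gives the first case of~\eqref{eq:main}.

\section{Storage Equal to Market Capacity}\label{sec:equal}

The proof of Theorem~\ref{thm:below} exploits the fact that different price levels must share the same part of the store. When $B=1$, each can be given its own part. This section turns that observation into an algorithm with $O(\log T)$ regret, which also serves as a subroutine in Section~\ref{sec:above}.

A \emph{cell} is a price interval $J=[a,b]$ for which $x(a)$ and $x(b)$ are known. Its \emph{width} is $w_J=b-a$, its \emph{range} is $(x(a),x(b)]$, and its \emph{height} is $h_J=x(b)-x(a)$. When $[0,1]$ is divided into cells, their ranges partition $(0,1]$.

Algorithm~\ref{alg:stock} keeps a notional stock $\sigma_J\in[0,h_J]$ for each cell. Given a requested quantity, it posts the lower end of the relevant cell if the stock covers the difference. Otherwise it refills the stock as though it had posted the upper end, but it posts a slightly lower price in order to learn. The resulting loss of output is the \emph{shortfall} $f$. The price reduction is the \emph{stride} $\tau_J$, which is fixed when the cell is \emph{opened}. It depends on an integer $D\ge2$ and a threshold $\eta\in\{1,1/D\}$:
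\[
\tau_J=\begin{cases}
0 & \text{if } w_J\le2^{-D},\\
w_J/2 & \text{if } w_J>2^{-D}\text{ and } h_J\le\eta,\\
w_J^2/2 & \text{if } w_J>2^{-D}\text{ and } h_J>\eta.
\end{cases}
\]
We call an opened cell \emph{heavy} if $h_J>\eta$. Heavy cells are searched by the rule of~\cite{kl}. In this section we take $\eta=1$, so that there are none.

\begin{algorithm}[ht]
\KwIn{$D$ and $\eta$}
Open the cell $[0,1]$ with stock $0$\;
\For{each request $z\in(0,1]$}{
Find the cell $J=[a,b]$ whose range contains $z$\;
\eIf{$\sigma_J\ge z-x(a)$}{
\emph{Draw:} set $\sigma_J\gets\sigma_J+x(a)-z$, post $p=a$, and set $f=0$\;
}{
\emph{Refill:} set $\sigma_J\gets\sigma_J+x(b)-z$, post $p=b-\tau_J$, and set $f=x(b)-x(p)$\;
\If{$\tau_J>0$}{
Split $J$ at $p$, dividing $\sigma_J$ in proportion to the two heights\;
Open $[p,b]$ and call it a \emph{cut-off cell}\;
Open $[a,p]$ if its width is $\tau_J$, and otherwise let it keep the stride $\tau_J$\;
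}}}
\caption{Price Search with a Stock for Each Cell}\label{alg:stock}
\end{algorithm}

\begin{theorem}\label{thm:equal}
Let $B\ge1$. For $D=2,4,8,\dots$ in turn, run a new copy of Algorithm~\ref{alg:stock} with $\eta=1$ for $2^D$ periods, using the demands as requests. For every market and demand sequence, $\max\{U_T,C_T,P_T\}=O(\log T)$, with an absolute constant.
\end{theorem}

The theorem follows from the next lemma, which we state for both values of $\eta$.

\begin{lemma}[Guarantees of Algorithm~\ref{alg:stock}]\label{lem:stock}
After any sequence of at most $2^D$ requests $z_t$, the following hold.
\begin{enumerate}
\item[(a)] $0\le\sum_t(x(p_t)-z_t)+\sum_tf_t\le1$.
\item[(b)] The cut-off cells whose ranges lie in a given interval $I$ have total height at most $D|I|$. In particular, $\sum_tf_t\le D$. The heavy cut-off cells have total height at most $1+\log_2D$.
\item[(c)] $\sum_tp_t(x(p_t)-z_t)\le1+A$ and $\sum_t(p_t-p^*(z_t))_+\le A$, where $A=D+1$ if $\eta=1$ and $A=3D^2$ if $\eta=1/D$.
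\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Consider one copy. By parts~(a) and~(b), Lemma~\ref{lem:window} with $B'=1$ and $G_t=-\sum_{j\le t}f_j$ bounds its unmet demand by $1+D$. By part~(c) and Proposition~\ref{prop:rho}, its cost and payment regret are at most $2D+3$. The values of $D$ double, and the last is at most $\max\{2,2\log_2T\}$.
\end{proof}

\section{Storage Above Market Capacity}\label{sec:above}

We now show that any fixed amount of additional storage is enough for doubly logarithmic regret. We present the algorithm and its guarantee (Section~\ref{sec:alg}), the proof (Section~\ref{sec:proof}), and a matching lower bound (Section~\ref{sec:lower}). Throughout, $\varepsilon=\min\{B-1,1\}>0$ and $\delta=\varepsilon/10$.

\subsection{Algorithm with Doubly Logarithmic Regret for Arbitrary Costs}\label{sec:alg}

The algorithm runs in epochs, each with an integer parameter $D\ge1/\delta$. It calls a cell of width $w$ and height $h$ \emph{steep} if $h\ge D^2w$, \emph{flat} if $h<\delta^2w$, and \emph{ordinary} otherwise.

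Within a steep cell, all prices are nearly equal, so a shortfall can be bought back cheaply by enlarging later requests. This fails only if the shortfall is too large for the spare storage, or if it occurs so near the top of the cell's range that requests cannot be enlarged. Algorithm~\ref{alg:steep} writes off the shortfalls of these two kinds and buys back the others. It works in coordinates in which the cell and its range are mapped affinely onto $[0,1]$ and $(0,1]$.

\begin{algorithm}[ht]
\KwIn{$D$ and a steep cell, in rescaled coordinates}
Start a copy of Algorithm~\ref{alg:stock} with $\eta=1/D$, and set the backlog $Z\gets0$\;
\For{each request $z\in(0,1]$}{
\eIf{$Z\ge\eta$ and $z\le1-\eta$}{\emph{Repay:} set $z'\gets z+\eta$ and $Z\gets Z-\eta$\;}{Set $z'\gets z$\;}
Pass $z'$ to Algorithm~\ref{alg:stock}\;
\If{this creates a cut-off cell $[p,b]$, with shortfall $f$}{
If $f\le\eta$ and $x(b)\le1-\eta$, set $Z\gets Z+f$, and otherwise \emph{write off} $f$\;
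}}
\caption{Pricing within a Steep Cell (helper function)}\label{alg:steep}
\end{algorithm}

Outside the steep cells, a shortfall must be bought back at the place on the supply curve where it arose, since buying it elsewhere could increase cost or payment. Algorithm~\ref{alg:main} interpolates the supply curve and aims below the requested quantity. If a period produces $y$ against a request $z'>y$, roughly as planned, the algorithm records the interval $(y,z']$ as a \emph{debt}. When a demand $z\in(y,z')$ arrives later, the algorithm declares that the earlier period served $z$. This shortens the debt to $(y,z]$ and leaves $z'$ to be served now. The exchange is repeated until the request lies in the interior of no debt.

\begin{algorithm}[ht]
Set $D\gets\lceil1/\delta\rceil$, and begin an epoch with the single cell $[0,1]$ and no debts\;
\For{$t=1,2,\dots$}{
Set $z\gets d_t$\;
\While{some debt $(y,z']$ has $y<z<z'$}{Replace that debt by $(y,z]$ and set $z\gets z'$\;}
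Find the cell $J=[a,b]$ whose range contains $z$, with width $w$ and height $h$\;
\eIf{$J$ is steep}{
Pass $z$ to the copy of Algorithm~\ref{alg:steep} for $J$, which posts $p_t$\;
}{
Set $\kappa\gets1-\delta$ if $J$ is ordinary, and $\kappa\gets\sqrt{h/w}$ if $J$ is flat\;
Set $\alpha\gets(z-x(a))/h$ and $s\gets\kappa\alpha$\;
Post $p_t=a+sw$ and set $\beta\gets(x(p_t)-x(a))/h$\;
If $(1-\delta)s\le\beta<\alpha$, create the debt $(x(p_t),z]$, and otherwise call period $t$ a \emph{surprise}\;
Split $J$ at $p_t$, and start a copy of Algorithm~\ref{alg:steep} for each part that is steep\;
}
\If{$2^D$ requests have been passed to steep cells in this epoch}{
Set $D\gets D^2$, and begin a new epoch with the single cell $[0,1]$ and no debts\;
}}
\caption{Equilibrium Pricing by Demand Reassignment (main loop)}\label{alg:main}
\end{algorithm}

The inner loop visits each debt at most once, because $z$ increases past the right endpoint of every debt that it shortens. The main loop never splits a steep cell, and the subdivisions made by Algorithm~\ref{alg:steep} are private to that copy. The algorithm does not need to observe the level of the store. Our main theorem is the following.

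\begin{theorem}\label{thm:main}
Let $B>1$, and let $\Lambda\in[1,\infty]$ be the Lipschitz constant of the supply curve, with $\Lambda=\infty$ if the curve is not Lipschitz. There is an absolute constant $K$ such that, for every market, every demand sequence and every $T$, Algorithm~\ref{alg:main} satisfies
\[
\max\{U_T,C_T,P_T\}\ \le\ K\varepsilon^{-3}\log\big(2+\min\{\Lambda,\log_2T\}\big).
\]
In particular, all three metrics are $O(\varepsilon^{-3}\log\log T)$ for arbitrary cost functions.
\end{theorem}

The algorithm knows neither $T$ nor $\Lambda$. A supplier with a $\mu$-strongly convex cost has a $(1/\mu)$-Lipschitz response~\cite[Lemma 1]{jsa}, which gives the following.

\begin{corollary}\label{cor:strong}
If $B>1$ and all costs are $\mu$-strongly convex, then all three metrics of Algorithm~\ref{alg:main} are at most $K\varepsilon^{-3}\log(2+n/\mu)$ for every demand sequence and every $T$.
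\end{corollary}

\begin{remark}[Comparison to the impossibility result of~\cite{jsa}]
The impossibility result for convex costs in~\cite[Section 4.3]{jsa} uses markets whose capacity $X$ tends to infinity. It is consistent with Theorem~\ref{thm:main}, whose bound is proportional to $X$ in the original units. Theorem~\ref{thm:below} shows that bounding the capacity does not by itself restore sub-linear regret. Bounded capacity together with a store of that size does. \hfill //
\end{remark}

\subsection{Proof Details of Theorem~\ref{thm:main}}\label{sec:proof}

Fix an epoch and renumber its periods from $1$. Each period creates a debt, is a surprise, or is passed to a steep cell. If period $t$ created a debt, let $z_t$ be the current right endpoint of that debt, which may decrease later. Otherwise, let $z_t$ be the value of $z$ when the inner loop ended in period $t$. Each step of the inner loop exchanges $z$ with one of the $z_j$. Hence, at the end of any period $N$,
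\begin{equation}\label{eq:perm}
z_1,\dots,z_N\ \text{ is a rearrangement of }\ d_1,\dots,d_N .
\end{equation}
We treat the three kinds of periods in three lemmas. The first is the key step. It shows that the debts barely overlap, however many have been created.

\begin{lemma}[Debts Are Almost Disjoint]\label{lem:debts}
At the end of any period, let $L$ be the sum of the lengths of the debts and let $\mathcal D$ be their union. Then $|\mathcal D|\le L\le|\mathcal D|+8\delta$.
\end{lemma}

\begin{proof}
The lower bound is immediate. For the upper bound, we first show that if every debt in a family $\mathcal F$ was created with $(1-\delta)\kappa\ge\theta$, then
\begin{equation}\label{eq:cover}
\theta\sum_{I\in\mathcal F}|I|\le\Big|\bigcup_{I\in\mathcal F}I\Big| .
\end{equation}
Define the \emph{core} of a current debt $(y,z]$ to be $(y,(1-\theta)y+\theta z]$. It suffices to show that the cores of the debts in $\mathcal F$ are disjoint.

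Let $I=(y,z]$ and $I'$ be intersecting members of $\mathcal F$, with $I'$ created later. Suppose that $I'$ was created as $(y',z']$ in the cell $[a,b]$. Since debts only shrink, $I$ meets the range of this cell, so $y<x(b)$. Now $y$ is the supply at an earlier splitting point, which cannot lie in $(a,b)$. Therefore $y\le x(a)<z'$. The inner loop had stopped at $z'$, so the right endpoint of $I$ was at most $z'$ at that time, and hence $z\le z'$. The condition $\beta\ge(1-\delta)\kappa\alpha\ge\theta\alpha$ under which $I'$ was created gives
\[
y'\ \ge\ (1-\theta)x(a)+\theta z'\ \ge\ (1-\theta)y+\theta z .
\]
Thus $I'$ misses the core of $I$, which proves~\eqref{eq:cover}.

For the debts created in ordinary cells, take $\theta=(1-\delta)^2$. Since $|\mathcal D|\le1$ and $\delta\le1/10$, their total length is at most $|\mathcal D|/(1-\delta)^2\le|\mathcal D|+3\delta$.

In flat cells we have $0<\kappa<\delta$. For $k\ge0$, consider the debts created with $2^{-k-1}\delta\le\kappa<2^{-k}\delta$. Each lies in the range of a cell with $h<4^{-k}\delta^2w$. Any two cells of the epoch are nested or have disjoint interiors, so the maximal cells of this kind have total width at most $1$. The union of their ranges therefore has measure at most $4^{-k}\delta^2$. By~\eqref{eq:cover}, these debts have total length at most $2^{1-k}\delta/(1-\delta)$. The sum over $k$ is $4\delta/(1-\delta)\le5\delta$.
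\end{proof}

The second lemma bounds the errors in surprises. Each surprise shows that the slope of the supply curve is uneven within a cell, and two bounded monotone potentials limit the total size of such discoveries.

\begin{lemma}[Errors in Surprises]\label{lem:surprise}
Let $M=24\delta^{-1}\ln(2D^2)+8\delta^{-2}$. Summing over the surprises of the epoch,
\[
\sum|x(p_t)-z_t|\le M\qquad\text{and}\qquad\sum(p_t-p^*(z_t))_+\le8\delta^{-3}.
\]
\end{lemma}

The third lemma describes Algorithm~\ref{alg:steep}, with all quantities in the unscaled coordinates.

\begin{lemma}[Errors in Steep Cells]\label{lem:steep}
Let $Q$ be a steep cell of height $H$ that has received at most $2^D$ requests, and let $F_Q$ be the total amount it has written off. Summing over these requests,
\[
F_Q\le(3+\log_2D)H,\qquad -\frac{2H}{D}\le\sum(x(p_t)-z_t)+F_Q\le H,\qquad\sum\rho(p_t,z_t)\le9H .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
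We first bound the three metrics on any initial segment of one epoch.

\emph{Cost and payment.} If period $t$ created a debt, then $x(p_t)<z_t$, so $\rho(p_t,z_t)\le0$ by~\eqref{eq:under}. By Lemma~\ref{lem:surprise}, the surprises contribute at most $M+8\delta^{-3}$ to $\sum_t\rho(p_t,z_t)$. The steep cells have disjoint ranges, so by Lemma~\ref{lem:steep} they contribute at most $9$. By~\eqref{eq:perm} and Proposition~\ref{prop:rho}, the cost and payment regret are at most $M+8\delta^{-3}+9$.

\emph{Unmet demand.} At the end of period $t$, let $\mathcal Q$ be the union of the ranges of the steep cells, and let $L$ and $\mathcal D$ be as in Lemma~\ref{lem:debts}. Put $Y_t=|\mathcal Q\setminus\mathcal D|$ and $F_t=\sum_QF_Q$. Let $E_t$ and $E_t'$ be the sums of $x(p_j)-z_j$ so far over the surprises and over the periods passed to steep cells, respectively. By~\eqref{eq:perm}, the cumulative imbalance is
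\[
S_t=E_t+E_t'-L .
\]
Since $|\mathcal Q|-Y_t\le|\mathcal D|\le1-Y_t$ and $1/D\le\delta$, Lemmas~\ref{lem:debts} and~\ref{lem:steep} give
\[
|\mathcal Q|-Y_t\le L\le1-Y_t+8\delta,\qquad-2\delta\le E_t'+F_t\le|\mathcal Q| .
\]
With $G_t=E_t-F_t+Y_t$, it follows that
\[
G_t-(1+10\delta)\le S_t\le G_t .
\]
The sequence $Y_t$ is non-decreasing. Indeed, steep cells remain steep, existing debts only shrink, and a new debt is disjoint from the ranges of all cells that were already steep. Hence $\sum_t(G_{t-1}-G_t)_+\le M+3+\log_2D$. Lemma~\ref{lem:window}, with $B'=1+10\delta\le\min\{B,2\}$, bounds the unmet demand by $M+5+\log_2D$.

\emph{Summing over epochs.} Each metric is $O(\delta^{-1}\log D+\delta^{-3})$ in an epoch with parameter $D$. Let $D_0,D_1,\dots$ be the successive parameters. The first epoch contributes $O(\delta^{-3})$. Epoch $k\ge1$ is reached only if epoch $k-1$ lasted at least $2^{D_{k-1}}$ periods and contained a steep cell. In that case $D_{k-1}\le\log_2T$ and $D_{k-1}^2\le\Lambda$, so $D_k\le\min\{\Lambda,\log_2T\}^2$. This epoch contributes $O(\delta^{-3}\log D_k)$. Since $\log D_k$ doubles from one epoch to the next, the sum is of the order of its last term, and the theorem follows.
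\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

We complete the proof of~\eqref{eq:main} by showing that no amount of storage improves the rate. We use the following result of Kleinberg and Leighton~\cite[Theorem 2.2]{kl}. A seller posts prices to $T$ buyers who share one value, drawn uniformly from $[0,1]$, and observes only whether each buys. For every randomized strategy, the expected difference between $T$ times the value and the seller's revenue is $\Omega(\log\log T)$.

\begin{proposition}\label{prop:lower}
For every $B\in[0,\infty]$, we have $R_T(B)=\Omega(\log\log T)$. This holds even with two suppliers with linear costs and a constant demand equal to half of the capacity.
\end{proposition}

\begin{proof}
Each supplier has capacity $1/2$ and produces at capacity when indifferent. The marginal costs are $v$ and $1$, where $v$ is uniform on $(0,1)$. Let $d_t=1/2$, so that $p^*(d_t)=v$. The supply is $0$ for $p<v$, is $1/2$ for $v\le p<1$, and is $1$ for $p=1$.

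Summing the inequality $q_t\le q_{t-1}+x(p_t)-d_t+u_t$ gives $U_T\ge\sum_t(d_t-x(p_t))$. Checking the three values of the supply, we obtain
\[
U_T+P_T\ \ge\ \sum_{t=1}^T\Big(\frac{1-v}{2}-(1-p_t)x(p_t)\Big)=\frac12\sum_{t=1}^T\Big((1-v)-(1-p_t)\mathbf 1\{1-p_t\le1-v\}\Big).
\]
The last sum is the regret of a seller who posts $1-p_t$ to buyers with value $1-v$. The supply $x(p_t)$ is determined by $p_t$ and by whether the buyer accepts, so every policy of the operator defines a strategy of the seller. Hence $\EE[U_T+P_T]=\Omega(\log\log T)$ on average over $v$, and therefore for some $v$.
\end{proof}

\section{Discussion of Model Limitations and Future Work}\label{sec:discussion}

Our results leave the exact rate open at the single value $B=1$, where it lies between $\log\log T$ and $\log T$. We have also not optimized the factor $\varepsilon^{-3}$. The threshold in~\eqref{eq:main} is a worst case over markets, and particular classes of supply curves need less storage.

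The store in our model has no losses and no limit on its charging rate. As in~\cite{jsa}, the benchmark clears each period separately, so we do not compete with an operator who knows future demands and uses the store for arbitrage. Suppliers respond myopically, and their costs do not couple different periods. The restriction to fixed costs cannot simply be dropped: our unmet demand is at least the aggregate shortage $(\sum_t(d_t-x(p_t)))_+$, for which~\cite[Section 8.2]{jsa} proves that unobserved random costs force linear regret.

A natural next question concerns networks with a store at each node. Our reassignment step uses the fact that demands and outputs lie on a line, and we do not know an analogue that controls payments at nodal prices.

\section{Conclusion}

We studied posted-price procurement with storage when supplier costs are fixed, unknown and possibly non-convex, and demand is arbitrary. Sub-linear unmet demand, cost regret and payment regret can be guaranteed together if and only if the store holds one period of market capacity. With any larger store the optimal rate is $\Theta(\log\log T)$, the same as for learning a single marginal cost, and the regret is bounded when the costs are strongly convex.

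\appendix

\section{Proofs of the Technical Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Put $y_t=B'+S_t-G_t\in[0,B']$ and $\phi_t=(y_t-q_t)_+$, so that $\phi_0\le B'$. Let $q'=q_{t-1}+x(p_t)-d_t$. If $q'<0$, then $u_t+\phi_t=y_t-q'$. If $0\le q'\le B$, then $u_t+\phi_t=(y_t-q')_+$. If $q'>B$, then $u_t+\phi_t=0$. In all cases,
\[
u_t+\phi_t\le(y_t-q')_+=(y_{t-1}-q_{t-1}+G_{t-1}-G_t)_+\le\phi_{t-1}+(G_{t-1}-G_t)_+ .
\]
Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stock}]
(a) A draw leaves the stock non-negative. A refill occurs only if $\sigma_J<z-x(a)$, so it leaves the stock below $h_J$. Proportional division preserves these bounds. Thus $\sigma_J\in[0,h_J]$ always, and the total stock lies in $[0,1]$. The total stock changes in period $t$ by $\Delta_t=x(p_t)-z_t+f_t$, which proves~(a).

(b) The width of every opened cell is a power of $1/2$. An opened cell $J$ with positive stride is cut, from the top down, into $w_J/\tau_J\ge2$ pieces of width $\tau_J$, and each piece is opened when it appears. The opened cells therefore form a tree whose root $[0,1]$ is generation $0$. Cells of one generation have disjoint interiors and disjoint ranges.

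A cell of generation $g$ has width at most $2^{-g}$. So opened cells with positive stride belong to generations $0,\dots,D-1$, and cut-off cells belong to generations $1,\dots,D$. This gives the bound $D|I|$. Each non-zero shortfall is the height of a different cut-off cell, so $\sum_tf_t\le D$.

All ancestors of a heavy cell are heavy, so a heavy cell of generation $g$ has width $2^{-(2^g-1)}$. Its stride is positive only if $2^g\le D$. Heavy cut-off cells therefore belong to generations $1,\dots,1+\lfloor\log_2D\rfloor$, each of which has total height at most $1$.

(c) We first show that the sum, over all refills, of the current width of the refilled cell is at most $A$. Cells of stride zero contribute at most $2^D\cdot2^{-D}=1$. A non-heavy opened cell with positive stride is refilled at most once before both halves are opened. Such cells contribute at most $1$ per generation, and at most $D$ in all. This proves the claim for $\eta=1$.

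Now let $\eta=1/D$. A heavy cell opened with width $w$ and positive stride is refilled, together with its remainders, fewer than $2/w$ times, and so contributes at most $2$. There are at most $D$ such cells in each of at most $1+\lfloor\log_2D\rfloor\le D$ generations. The sum is thus at most $1+D+2D^2\le3D^2$.

Let $[a_t,b_t]$ be the cell used in period $t$. By~\eqref{eq:under}, $p^*(z_t)\ge a_t$. Hence $(p_t-p^*(z_t))_+$ is zero in a draw and at most $b_t-a_t$ in a refill. This gives the second inequality in~(c).

For the first, let $V=\sum_Ja_J\sigma_J\le1$, where $a_J$ is the lower end of the current cell $J$. The stock update in period $t$ changes $V$ by $a_t\Delta_t$, and splitting a cell cannot decrease $V$. Hence $\sum_ta_t\Delta_t\le1$. In a draw $p_t=a_t$, and in a refill $0\le\Delta_t\le1$. Therefore
\[
\sum_tp_t(x(p_t)-z_t)\le\sum_tp_t\Delta_t\le\sum_ta_t\Delta_t+\sum_{\text{refills}}(b_t-a_t)\le1+A . \qedhere
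\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surprise}]
Consider a period in which the main loop splits a cell of width $w$ and height $h$. The lower part receives the fraction $s\in(0,1)$ of the width and the fraction $\beta\in[0,1]$ of the height. Put $m=\max\{s,\beta\}$. In a surprise, either $\beta<(1-\delta)s$, or $\beta\ge\alpha$ and then $s=\kappa\alpha\le(1-\delta)\beta$. In both cases,
\begin{equation}\label{eq:gap}
|\beta-s|\ge\delta m .
\end{equation}

\emph{First potential.} Let $\Phi_1=\sum_J\sqrt{w_Jh_J}$, summed over the current cells of the main loop. It starts at $1$ and is non-negative. A split decreases it by
\[
\frac{\sqrt{wh}}2\Big[(\sqrt s-\sqrt\beta)^2+(\sqrt{1-s}-\sqrt{1-\beta})^2\Big]\ \ge\ \sqrt{wh}\,\frac{(\beta-s)^2}{8m}.
\]
By~\eqref{eq:gap},
\begin{equation}\label{eq:hell}
\sum_{\text{surprises}}m\sqrt{wh}\le8\delta^{-2}.
\end{equation}
If $\beta<\alpha$, then $p_t\le p^*(z_t)$ by~\eqref{eq:under}. If $\beta\ge\alpha$, then $p_t-p^*(z_t)\le sw\le m\kappa w$. In a flat cell $\kappa w=\sqrt{wh}$, and in an ordinary cell $\kappa w\le w\le\sqrt{wh}/\delta$. So~\eqref{eq:hell} gives the second inequality of the lemma.

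In a flat cell we also have $|x(p_t)-z_t|=|\beta-\alpha|h\le mh/\kappa=m\sqrt{wh}$. Surprises in flat cells thus contribute at most $8\delta^{-2}$ to the first sum of the lemma.

\emph{Second potential.} Put $\tilde w_J=w_J+h_J/D^2$ and $\Phi_2=\sum_Jh_J\ln(h_J/\tilde w_J)$, with $0\ln0=0$. This potential starts above $-\ln2$ and never exceeds $\ln D^2$. In a split, the lower part receives the fraction $\tilde s=\lambda s+(1-\lambda)\beta$ of $\tilde w$, where $\lambda=w/\tilde w$. We have $\lambda\ge1/2$ because the cell is not steep. The split increases $\Phi_2$ by $h\KL(\beta\|\tilde s)$, where the binary relative entropy satisfies
\[
\KL(\beta\|\tilde s)=\int_\beta^{\tilde s}\frac{r-\beta}{r(1-r)}\,dr\ \ge\ \frac{(\beta-\tilde s)^2}{2\max\{\beta,\tilde s\}}\ \ge\ \frac{(\beta-s)^2}{8m}.
\]
By~\eqref{eq:gap}, the sum of $|\beta-s|h$ over the surprises is at most $8\delta^{-1}\ln(2D^2)$. For a surprise in an ordinary cell, \eqref{eq:gap} also gives
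\[
|\beta-\alpha|\le|\beta-s|+\frac{\delta s}{1-\delta}\le3|\beta-s| .
\]
These surprises thus contribute at most $24\delta^{-1}\ln(2D^2)$ to the first sum of the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
We work in the rescaled coordinates, with $\eta=1/D$, until the last step. For a request in the range of $Q$, the benchmark price lies in $Q$ and agrees with that of the rescaled curve. Let $F$ be the amount written off and let $r$ be the number of repayments.

A shortfall that is written off is the height of a cut-off cell that either is heavy or has its range in $(1-2\eta,1]$. By Lemma~\ref{lem:stock}(b),
\[
F\le1+\log_2D+2\eta D=3+\log_2D .
\]

Next, $0\le Z\le2\eta$ at all times. The lower bound is clear. For the upper bound, consider a period in which a shortfall is added to $Z$. Then $z\le z'\le x(b)\le1-\eta$, so either $Z<\eta$ at the start of the period or a repayment took place. By induction, $Z\le\eta$ just before the addition, and the amount added is at most $\eta$.

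Since $Z+F+\eta r=\sum_tf_t$ and $\sum_t(z_t'-z_t)=\eta r$, we have
\[
\sum_t(x(p_t)-z_t)+F=\Big[\sum_t(x(p_t)-z_t')+\sum_tf_t\Big]-Z\ \in\ [-2\eta,1]
\]
by Lemma~\ref{lem:stock}(a). Multiplying this bound and the bound on $F$ by $H$ gives the first two claims.

By Lemma~\ref{lem:stock}(b), $\eta r\le D$, so $r\le D^2$. A repayment changes $p_t(x(p_t)-z_t)$ by at most $\eta$ and $(p_t-p^*(z_t))_+$ by at most $1$ when $z_t$ is replaced by $z_t'$. Lemma~\ref{lem:stock}(c), applied to the requests $z_t'$, then gives
\[
\sum_tp_t(x(p_t)-z_t)\le1+3D^2+D\le4D^2,\qquad\sum_t(p_t-p^*(z_t))_+\le3D^2+r\le4D^2 .
\]
Finally, return to the unscaled coordinates, in which $Q=[a,a+W]$ and $D^2W\le H\le1$. We obtain
\[
\sum_t\rho(p_t,z_t)\le a\sum_t(x(p_t)-z_t)+4D^2WH+4D^2W\le H+8D^2W\le9H . \qedhere
\]
\end{proof}

\end{document}
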